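# The Worst-Case Level of ANOVA-Type Tests about Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANOVA-type tests for linear hypotheses on covariance matrices are recommended because they tolerate a singular matrix of fourth moments. We ask how large their asymptotic type-I-error can be when only finite fourth moments are assumed. It can exceed the nominal level $\alpha$, but it obeys a sharp universal bound. For all $\alpha$ below an absolute constant, its maximum over all distributions, dimensions, designs and hypothesis matrices is attained by testing the variance of one fair coin. For hypotheses of rank one, we also give an explicit bound with the best possible constant for every $\alpha\le 0.05$. At the 5% level it places the worst case between 18.9% and 20.4%. In contrast, the Wald-type test can reject a true hypothesis with probability tending to one.

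## 1. Motivation and Introduction

A test about covariance matrices often serves to check the assumptions of another method, so its own assumptions should be few. Sattler, Bathke and Pauly (2022) developed such tests for arbitrary linear hypotheses, in a model that only requires finite fourth moments. Their Wald-type statistic (WTS) needs the limiting covariance matrix $\Sigma$ of the empirical covariances to be positive definite. They therefore recommend an ANOVA-type statistic (ATS), with critical values from a Monte-Carlo method, a parametric bootstrap or a wild bootstrap, as valid without a condition on $\Sigma$.

One condition remains implicit, both there and in the later account of Sattler and Jedhoff (2025). For a hypothesis matrix $C$, the limit law is normalized by $\operatorname{tr}(C\Sigma C^\top)$, and this trace can vanish for balanced binary items, directions or rankings. For the sample variance of a fair coin, the degeneracy is classical (Serfling, 1980). This leads to our question: *what level do the recommended tests guarantee on the whole model?*

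The closest earlier work concerns Wald statistics at points where the gradient of a constraint vanishes. Drton and Xiao (2016, Proposition 3.6) bound the limit for one quadratic constraint in $k$ variables by $\chi^2_k/4$. Their bound is attained, so it gives no guarantee that is free of the dimension. With several constraints, the statistic can diverge (Dufour, Renault and Zinde-Walsh, 2025). Chen and Fang (2019) and Bei and Navjeevan (2026) show that standard methods fail under first-order degeneracy and construct replacements. We are not aware of a sharp dimension-free bound on the error of the ATS. Such a bound has to cope with arbitrarily many constraints, and with a critical value that stays random in the limit.

Section 2 introduces the model, and Section 3 derives the limiting rejection probability at every null distribution. The worst case is studied in Section 4, together with the WTS and a correction of the ATS. Section 5 states what remains open. The proofs are collected in the appendix.

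## 2. Statistical Model and Hypotheses

We observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
Within group $i$, the errors are identically distributed and centered, with covariance matrix $V_i\ge0$ and finite fourth moments. The distributions are fixed, and $n_i/N\to\kappa_i>0$ as $N=\sum_i n_i\to\infty$. Let $v$ stack the vectors $\operatorname{vech}(V_i)$. For a matrix $C$ with $m$ rows, we test
$$\mathcal H_0:\ Cv=\zeta .$$

Write $(Cv)_j=\sum_i\operatorname{tr}(C_{ji}V_i)$ with symmetric $d\times d$ matrices $C_{ji}$, and put $\Sigma=\bigoplus_i\kappa_i^{-1}\operatorname{Cov}(\operatorname{vech}(\epsilon_{i1}\epsilon_{i1}^\top))$. We call the situation *regular* if $C\Sigma C^\top\ne0$, and *degenerate* otherwise. Degeneracy means that
$$\epsilon_{i1}^\top C_{ji}\epsilon_{i1}=\operatorname{tr}(C_{ji}V_i)\quad\text{almost surely, for all } i,j. \tag{2.1}$$
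So the data lie on quadrics centered at their means. This includes the following cases.

(a) **Variances:** $d=1$, and each group takes two values with equal probabilities.

(b) **Diagonal elements:** the hypothesis only involves the variances of binary items with success probability $1/2$. The items may be arbitrarily dependent.

(c) **Traces:** the hypothesis only involves the traces of the $V_i$, and each group lies on a sphere around its mean. Examples are directions with mean zero, and rankings without ties in which all objects have the same expected rank.

## 3. The Tests and their Asymptotics

Let $\widetilde X_{ik}=X_{ik}-\overline X_{i\cdot}$. Denote by $\widehat V_i$ and $\widehat\Sigma_i$ the empirical covariance matrices, with divisor $n_i-1$, of the $X_{ik}$ and of the $\operatorname{vech}(\widetilde X_{ik}\widetilde X_{ik}^\top)$. Let $\widehat v$ stack the $\operatorname{vech}(\widehat V_i)$, and put $\widehat\Gamma=C\big(\bigoplus_i \frac N{n_i}\widehat\Sigma_i\big)C^\top$. The two statistics are
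$$ATS=\frac{N|C\widehat v-\zeta|^2}{\operatorname{tr}\widehat\Gamma},\qquad WTS=N(C\widehat v-\zeta)^\top\widehat\Gamma^{+}(C\widehat v-\zeta).$$

For $G\ge0$, let $c_\alpha(G)$ be the $(1-\alpha)$-quantile of $|Y|^2$, where $Y\sim\mathcal N(0,G)$. The three ATS tests use the following critical values.

1. The **Monte-Carlo test** uses $c_\alpha(\widehat\Gamma)/\operatorname{tr}\widehat\Gamma$.
2. The **parametric bootstrap** draws $Y_{ik}^*\sim\mathcal N(0,\widehat\Sigma_i)$ and uses the conditional quantile of $N|C\overline Y^*|^2/\operatorname{tr}\widehat\Gamma^*$. Here $\overline Y^*$ stacks the group means, and $\widehat\Gamma^*$ is built from the empirical covariance matrices of the $Y_{ik}^*$.
3. The **wild bootstrap** does the same with the group-centered vectors $\operatorname{vech}(\widetilde X_{ik}\widetilde X_{ik}^\top)$, multiplied by i.i.d. weights $W_{ik}$ with mean zero and variance one.

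We ignore simulation error in these quantiles, set a bootstrap statistic with zero denominator to zero, and do not reject if $\widehat\Gamma=0$.

Given symmetric $D\times D$ matrices $A_1,\dots,A_m$, define for $x\in\mathbb R^D$
$$y(x)=\big(x^\top A_jx-\operatorname{tr}A_j\big)_{j\le m},\qquad J(x)=(A_1x,\dots,A_mx)^\top .$$
Without an argument, $y$ and $J$ are evaluated at $Z\sim\mathcal N(0,I_D)$.

**Theorem 1.** *Under $\mathcal H_0$, the rejection probabilities of the three tests converge to a common limit $\pi_\alpha$. In the regular case, $\pi_\alpha=\alpha$. In the degenerate case,*
$$\pi_\alpha=P\big(|y|^2>4c_\alpha(JJ^\top)\big),\qquad A_j=\bigoplus_{i=1}^a\kappa_i^{-1}V_i^{1/2}C_{ji}V_i^{1/2}. \tag{3.1}$$

From now on, $\xi$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $t=\Phi^{-1}(1-\alpha/2)$. When the variance of one fair coin is tested, (3.1) equals
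$$\beta(\alpha):=P\big(|\xi^2-1|>2t|\xi|\big)=2\Phi\big(\sqrt{t^2+1}-t\big)-1+2\Phi\big(-\sqrt{t^2+1}-t\big).$$
As $\alpha\to0$, we have $\beta(\alpha)\sim1/(\sqrt{2\pi}\,t)$, which decays only like $(\log(1/\alpha))^{-1/2}$.

## 4. The Worst Case

### 4.1 General hypotheses

One might expect many degenerate constraints to be worse than one. The main result shows that, at small levels, they are not.

**Theorem 2.** *There is an absolute constant $\alpha_0>0$ such that*
$$\pi_\alpha\le\beta(\alpha)$$
*for all $\alpha\le\alpha_0$, all $a$, $d$, $\kappa_1,\dots,\kappa_a$, $C$ and $\zeta$, and all null distributions. Equality holds if and only if the situation is degenerate and $A_j=w_j\,ee^\top$ for all $j$, with a unit vector $e$ and some $w\ne0$.*

In the case of equality, $e$ belongs to a single block of the $A_j$. By (2.1), the test then only sees the variance of one linear combination in one group, and this combination is a fair coin.

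### 4.2 Hypotheses of rank one

The proof of Theorem 2 gives no useful value of $\alpha_0$. Conventional levels can be reached when $C$ has rank one. This covers a given trace, the comparison of two traces or variances, and the trace effects in a $2\times2$ layout.

**Theorem 3.** *For every symmetric matrix $A$ and every $t\ge1.95$,*
$$P\big(|Z^\top AZ-\operatorname{tr}A|>2t\,|AZ|\big)\le\frac1{\sqrt{2\pi}\,t}, \tag{4.1}$$
*and the constant $1/\sqrt{2\pi}$ cannot be improved. Consequently, for $\alpha\le0.05$, the supremum of $\pi_\alpha$ over all null situations with $\operatorname{rank}C=1$ lies between $\beta(\alpha)$ and $1/(\sqrt{2\pi}\,t)$.*

| $\alpha$ | 0.05 | 0.01 | 0.001 |
|---|---|---|---|
| fair coin, $\beta(\alpha)$ | 0.190 | 0.149 | 0.118 |
| upper bound (4.1) | 0.204 | 0.155 | 0.121 |

*Table 1: The two bounds of Theorem 3, rounded to three decimals.*

**Remark 1.** The bounds are free of the dimension because of the divisor $n_i-1$. With the divisor $n_i$, the terms $\operatorname{tr}A_j$ disappear from $y$, and for $m=1$ one obtains the statistic of Drton and Xiao (2016). For the trace of the uniform distribution on a sphere, the limit is then $\chi_d^2/4$, and the rejection probability approaches one as $d$ grows.

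### 4.3 The Wald-type statistic

No such guarantee exists for the WTS. The divergence found by Dufour et al. (2025) for polynomial constraints already occurs for a given $2\times2$ covariance matrix.

**Theorem 4.** *Let $a=1$, $d=2$ and $C=I_3$, and let the observations be uniform on the four points $(1,\pm1)$, $(-1,\pm\sqrt3)$. Under the true hypothesis $V_1=\operatorname{diag}(1,2)$, we have $N/WTS=O_P(1)$. With $\chi^2$ or parametric bootstrap critical values, the rejection probability tends to one.*

### 4.4 A correction

Theorem 1 also shows how to restore the level of the ATS, by the familiar device of calibrating the second-order term separately (compare Chen and Fang, 2019). Let $\widehat q$ be the $(1-\alpha)$-quantile of $|y|^2$ when $V_i$ and $\kappa_i$ in (3.1) are replaced by $\widehat V_i$ and $n_i/N$.

**Corollary 1.** *Modify any of the three tests so that it only rejects if also $N^2|C\widehat v-\zeta|^2>\widehat q$. The modified test has asymptotic level at most $\alpha$ at every null distribution. In the regular case and under fixed alternatives, it agrees with the original test with probability tending to one.*

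## 5. Conclusion & Outlook

On the full fourth-moment model, neither statistic keeps its nominal level. The preference for the ATS is nevertheless justified. Its worst asymptotic error tends to zero with $\alpha$, uniformly over dimensions, designs and hypotheses, whereas that of the WTS equals one.

Two questions remain. First, we conjecture that Theorem 2 holds with $\alpha_0=0.05$. At this level we have only treated rank one, and only up to the gap in Table 1. Second, our suprema run over fixed distributions, and drifting ones can be worse. For a $\pm1$ coin with mean $N^{-1/2}$, the calculation in Section 6.1 gives the limit $(2-(\xi+1)^2)^2/(4(\xi+1)^2)$, with a rejection probability of about 0.22 at the 5% level. The worst case over such neighborhoods is open.

## 6. Appendix

### 6.1 Proof of Theorem 1

The regular case follows from Theorem 2 and Corollaries 1 and 2 of Sattler et al. (2022), together with the continuity of $c_\alpha$. So assume (2.1). If all $A_j$ vanish, then $\widehat\Gamma=0$ almost surely and both sides of (3.1) are zero. Suppose that some $A_j\neq0$.

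Put $\omega_i=\sqrt{n_i}\,\overline\epsilon_{i\cdot}$, and let $H_i$ be the matrix with rows $(N/n_i)\,\omega_i^\top C_{ji}$. By (2.1), $\widetilde X_{ik}^\top C_{ji}\widetilde X_{ik}$ differs from its average over $k$ by $-2\overline\epsilon_{i\cdot}^\top C_{ji}\widetilde X_{ik}$. We obtain the exact identities
$$N(C\widehat v-\zeta)_j=\sum_i\frac N{n_i-1}\big(\operatorname{tr}(C_{ji}V_i)-\omega_i^\top C_{ji}\omega_i\big),\qquad N\widehat\Gamma=4\sum_iH_i\widehat V_iH_i^\top .$$
The central limit theorem yields
$$\big(N(C\widehat v-\zeta),\,N\widehat\Gamma\big)\xrightarrow{\ \mathcal D\ }\big(-y,\,4JJ^\top\big), \tag{6.1}$$
where $J\ne0$ almost surely.

On a ray $\{\varrho\theta:\varrho>0\}$, the function $|y|^2-4c_\alpha(JJ^\top)$ is a polynomial in $\varrho$. If it vanishes identically, its quartic and constant coefficients force $y=0$ on the ray, and then $J(\theta)=0$. Such directions form a null set. Hence $P(|y|^2=4c_\alpha(JJ^\top))=0$, and (6.1) proves the claim for the Monte-Carlo test.

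For the parametric bootstrap, $NC\overline Y^*$ has the conditional law $\mathcal N(0,N\widehat\Gamma)$. The ratio $\operatorname{tr}\widehat\Gamma^*/\operatorname{tr}\widehat\Gamma$ has conditional mean one and variance at most $2/(\min_i n_i-1)$. For the wild bootstrap,
$$NC\overline Y^*=-2\sum_iH_i\,n_i^{-1/2}\sum_kW_{ik}\widetilde X_{ik},\qquad N\widehat\Gamma^*=4\sum_iH_iV_i^*H_i^\top ,$$
where $V_i^*$ is the empirical covariance matrix of the $W_{ik}\widetilde X_{ik}$. By the conditional multiplier central limit theorem, the normalized inner sums are asymptotically $\mathcal N(0,V_i)$, and $V_i^*\to V_i$ in probability.

The $H_i$ are tight, and $\operatorname{tr}(N\widehat\Gamma)$ has an almost surely positive limit. Both bootstrap quantiles therefore equal $c_\alpha(\widehat\Gamma)/\operatorname{tr}\widehat\Gamma+o_P(1)$, which gives the same limit. ∎

### 6.2 Proof of Theorem 2

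Here $K$ denotes absolute constants, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use three Gaussian facts, for which see Bogachev (1998) and, for the third, Latała (1999).

- **(G1)** $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$. If $f$ is 1-Lipschitz, then $P(f(Z)\le Ef(Z)-x)\le e^{-x^2/2}$ for $x\ge0$.
- **(G2)** For a polynomial in $Z$ of degree at most four, or a seminorm of $Z$, the $L^1$- and $L^8$-norms agree up to a factor $K$.
- **(G3)** A nonzero seminorm $M$ of $Z$ satisfies $P(M\le\varepsilon\sqrt{EM^2})\le K\varepsilon$.

The idea is to split off the strongest coin. A small remainder lowers the rejection probability, because it adds more to the critical value than to the statistic. A large remainder makes rejection require two independent rare events.

**Lemma 1.** *For $\alpha\le0.05$, we have $c_\alpha(G)\ge(t^2-\frac34)\|G\|+\frac34\operatorname{tr}G$.*

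*Proof.* Let $\|G\|=1$ and $\tau=\operatorname{tr}G-1$. Then $|Y|^2$ is distributed as $\xi^2+\frac34\tau+S$, where $S$ is independent of $\xi$, $ES=\tau/4$ and $\operatorname{Var}S\le2\tau$. It suffices to show $P(\xi^2>t^2-S)\ge\alpha$.

The $\chi_1^2$-density at $t^2$ is $f=\phi(t)/t\in[\alpha/2,\,0.03]$. Convexity of the $\chi_1^2$-tail gives
$$P(\xi^2>t^2-x)\ge\alpha+f\min(x,30)\qquad\text{for all real }x.$$
If $\tau\le400$, then $E\min(S,30)\ge ES-ES^2/120\ge0$, and we are done. If $\tau>400$, Cantelli's inequality gives $P(S\ge30)\ge\frac12$, so the probability is at least $(\alpha+30f)/2\ge\alpha$. ∎

**Lemma 2.** *For any symmetric $A_1,\dots,A_m$, we have $E|y|^2=2E\|J\|_F^2$ and*
$$\operatorname{Var}|y|^2+\operatorname{Var}\|J\|_F^2\le K\,E\|J\|_F^2\;E\|J\|^2 .$$

*Proof.* With $B=\sum_jA_j^2$, we have $\|J\|_F^2=Z^\top BZ$ and $E|y|^2=2\operatorname{tr}B$. Since $\nabla|y|^2=4J^\top y$, the first variance is bounded by (G1), the Cauchy–Schwarz inequality and (G2). The second equals $2\operatorname{tr}B^2\le2\|B\|\operatorname{tr}B$, and $e^\top Be=E|Je|^2\le E\|J\|^2$ for unit vectors $e$. ∎

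**Lemma 3.** *For $\delta=(\delta_0,\delta_1)$, let $g(\delta)=P\big((\xi^2-1)^2-4t^2\xi^2+\delta_0+\delta_1\xi^2>0\big)$. For all large $t$, there are $g_0\ge1/(8t)$ and $|g_1|\le Kt^{-3}$ such that*
$$g(\delta)\le\beta(\alpha)+g_0\delta_0+g_1\delta_1+Kt^{-2}|\delta|^2\qquad\text{whenever }\delta_0\ge-\tfrac12 .$$

*Proof.* First consider the convex set where $\delta_0\ge-\frac12$ and $|\delta|\le t$. Put $k=\sqrt{1+\delta_0}$ and $q=4t^2+2-\delta_1$. Then $g=2\Phi(x_-)-1+2\Phi(-x_+)$, where
$$x_+^2=\tfrac12\big(q+\sqrt{q^2-4k^2}\big),\qquad x_-=k/x_+ .$$
Here $x_+^2=4t^2+O(t)$, with bounded first and second derivatives in $\delta$. So $1/x_+-1/(2t)=O(t^{-2})$, with first and second derivatives of order $t^{-3}$. It follows that $x_--k/(2t)$ has second derivatives of order $t^{-2}$.

The function $k$ is concave, $\Phi$ is concave and increasing on $[0,\infty)$, and the derivatives of $\Phi(-x_+)$ are exponentially small. Thus $\nabla^2g\le Kt^{-2}I$. The claim follows on this set with $(g_0,g_1)=\nabla g(0)$, for which $g_0\sim\sqrt{2/\pi}/(4t)$ and $g_1=O(t^{-3})$. For $|\delta|>t$, the right-hand side exceeds one if $K\ge2$, because $|\nabla g(0)|\le1/t$. ∎

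*Proof of Theorem 2.* Since $\alpha<\beta(\alpha)$ for small $\alpha$, we only need to treat (3.1) with some $A_j\ne0$. This probability is invariant under a common scaling of the $A_j$ and under rotations of $\mathbb R^m$ and $\mathbb R^D$. So we may assume that the maximum of $x^\top(\sum_jw_jA_j)x$ over unit vectors $w,x$ equals one and is attained at the first basis vectors. Then $\|J(x)\|\le|x|$, $A_1e_1=e_1$, and $(A_j)_{11}=0$ for $j\ge2$. Hence
$$A_j=\begin{pmatrix}\mathbb 1\{j=1\}&b_j^\top\\ b_j&B_j\end{pmatrix},\qquad b_1=0 .$$

Write $Z=(\xi,U)$. Let $b$ have the rows $b_j^\top$, put $\ell=bU$, and let $y',J'$ be formed from the $B_j$ at $U$. Then $\ell_1=0$ and
$$y=(\xi^2-1)e_1+2\xi\ell+y',\qquad J=[\,\xi e_1+\ell,\ \ \xi b+J'\,].$$
Put $M=\|[\ell,J']\|$, $s^2=EM^2$ and $\sigma^2=E(|\ell|^2+\|J'\|_F^2)\ge s^2$. The case $s=0$ is exactly the stated case of equality, and there $\pi_\alpha=\beta(\alpha)$. We prove strict inequality for $s>0$, using a small absolute constant $s_0\le1$.

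**Case 1: $0<s\le s_0$.** We have
$$|2\xi\ell+y'|^2\le1.1|y'|^2+44\xi^2|\ell|^2,\qquad\|\xi b+J'\|_F^2\ge0.9\|J'\|_F^2-9\xi^2\|b\|_F^2 .$$
By Lemma 1 and $\|J\|\ge|\xi|$, the event in (3.1) therefore implies $(\xi^2-1)^2-4t^2\xi^2+\Delta_0+\Delta_1\xi^2>0$, where
$$\Delta_0=-2y_1'+1.1|y'|^2-2.7\big(|\ell|^2+\|J'\|_F^2\big),\qquad\Delta_1=2y_1'+44|\ell|^2+27\|b\|_F^2 .$$
Both are independent of $\xi$. With $\overline\Delta=\max(\Delta_0,-\frac12)$, this gives $\pi_\alpha\le Eg(\overline\Delta,\Delta_1)$.

Put $\vartheta=-E\Delta_0$, $\overline\vartheta=\min(\vartheta,1)$ and $R=\Delta_0+\vartheta$. Lemma 2 gives $\vartheta\ge\sigma^2/2$, so $s^2\le2\overline\vartheta$. Also $\|b\|_F^2=E|\ell|^2\le s^2$ and $E(y_1')^2=2E|B_1U|^2\le2s^2$. With Lemma 2 and (G2), we get
$$|E\Delta_1|+E\Delta_1^2\le K\overline\vartheta,\qquad (ER^4)^{1/2}\le Ks^2(1+\vartheta).$$

If $\vartheta\le\frac14$, then $\overline\Delta\le\Delta_0+64R^4$ and $\overline\Delta^2\le\Delta_0^2$. In particular, $E\overline\Delta\le-\vartheta+Ks_0^2\vartheta$. If $\vartheta>\frac14$, then
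$$-\tfrac12\le\overline\Delta\le-\tfrac18+(R-\vartheta/2)_+\le-\tfrac18+R^2/(2\vartheta),$$
and $E\overline\Delta\le-\frac18+Ks_0^2$. We can thus fix $s_0$ so that, in both situations,
$$E\overline\Delta\le-\overline\vartheta/16,\qquad E\overline\Delta^2\le K\overline\vartheta .$$
Lemma 3 now yields
$$\pi_\alpha\le\beta(\alpha)-\frac{\overline\vartheta}{128\,t}+\frac{K\overline\vartheta}{t^2},$$
which is less than $\beta(\alpha)$ once $t$ exceeds an absolute constant.

**Case 2: $s>s_0$.** Let $\Pi=|y|^2-3\|J\|_F^2$ and $F=E\|J\|_F^2$. Then $E\Pi=-F$ and $\Pi_+\le(\Pi+F)^2/(4F)$. Since $\|J\|\le|\xi|+M$, Lemma 2 and (G2) give $E\Pi_+^4\le K(1+s)^8$. Hence
$$P\big(\Pi>t^{1/2}(1+s)^2\big)\le Kt^{-2}.$$
By Lemma 1, the event in (3.1) implies $t^2\|J\|^2\le\Pi$. Outside the exceptional event, it thus implies $\|J\|\le\varepsilon:=(1+s)t^{-3/4}$, and so $|\xi|\le\varepsilon$ and $M\le2\varepsilon$. These two events are independent.

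If $s\le t^{1/4}$, (G3) bounds their joint probability by $K\varepsilon^2/s\le Kt^{-5/4}$. If $s>t^{1/4}$, we use that $M$ is 1-Lipschitz in $U$. By (G1), $EM\ge s-1$ and $P(M\le2\varepsilon)\le e^{-s^2/8}\le e^{-\sqrt t/8}$ for large $t$.

Altogether $\pi_\alpha\le Kt^{-5/4}$. As $\beta(\alpha)\sim1/(\sqrt{2\pi}\,t)$, this is less than $\beta(\alpha)$ once $t$ exceeds an absolute constant. ∎

### 6.3 Proof of Theorem 3

We reduce (4.1) to one dimension by localization. This method was developed by Lovász and Simonovits (1993), among others, and applied to polynomials by Carbery and Wright (2001).

Call $X$ *strongly log-concave* if it has a smooth density $e^{-\Psi}$ on an open interval, with $\Psi''\ge1$. By Caffarelli (2000), we may then write $X=T(\xi)$ with $T$ increasing and 1-Lipschitz. In the next two lemmas, $X$ is strongly log-concave and positive, and
$$Q(x)=E|X^2-x^2|,\qquad\lambda=\sqrt{2/\pi}.$$

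**Lemma 4.** *If $0<u=P(X<r)\le\frac15$, then $uQ(r)/r\le\lambda-0.47u^2$.*

*Proof.* Let $\nu_h$ be $\mathcal N(h,1)$ conditioned on $(0,\infty)$, and choose $h$ with $\nu_{h+r}(0,r)=u$. The ratio of the densities of $X$ and $\nu_{h+r}$ is log-concave, so it is at least one exactly on an interval. This interval meets both sides of $r$, because the masses agree on each side. On each side, $X$ is therefore stochastically closer to $r$. Replacing its law by $\nu_{h+r}$ can only increase $Q(r)$, and we do so.

Given $X>r$, the variable $X-r$ has the law $\nu_h$. Its density at zero and its first two moments are
$$\eta=\phi(h)/\Phi(h),\qquad m_1=h+\eta,\qquad m_2=1+hm_1 .$$
Given $X<r$, the variable $Y=r-X$ has the density $\eta_-e^{-hx-x^2/2}$ on $(0,r)$, where $u\eta_-=(1-u)\eta$. Put $\gamma=\eta_--1/r$. From $Q(r)=(1-u)(m_2+2rm_1)+uE[Y(2r-Y)]$ we get
$$uQ(r)/r=(1-u)^2p_0+2u(1-u)p_1+\rho, \tag{6.2}$$
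where
$$p_0=\eta m_2,\qquad p_1=m_1-\tfrac14hm_2,\qquad\rho=u^2E[Y(2-Y/r)]-u(1-u)m_2(\gamma-h/2).$$
At $h=0$, we have $p_0=p_1=\lambda$. Differentiation in $h$ gives
$$(\log p_0)'=h\,(1-2m_1^2/m_2),\qquad p_1'=\tfrac34m_2-m_1^2-\tfrac14hm_2' . \tag{6.3}$$
Here $m_2'=m_1+h(m_2-m_1^2)$, which is nonnegative since $\nu_h$ increases stochastically.

The ratio $m_2/m_1^2$ is nonincreasing in $h$. To see this, stretch $\nu_{h'}$, for $h'<h$, to the mean of $\nu_h$. The log-ratio of the density of $\nu_h$ to the stretched density is a concave quadratic, so it is nonnegative exactly on an interval $[x_1,x_2]$. Integrating $(x-x_1)(x-x_2)$ against the difference of the densities shows that $\nu_h$ has the smaller second moment. The ratio $m_2/m_1^2$ tends to $2$ as $h\to-\infty$ and equals $\pi/2$ at $h=0$.

*Let $h<0$.* Then $\pi/2\le m_2/m_1^2\le2$, so (6.3) gives $p_0,p_1\le\lambda$. Moreover,
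$$\eta_-\ge\frac h{1-e^{-hr}}\ge\frac1r+\frac h2,$$
so $\rho\le u^2r$. By log-concavity of $\Phi$, we have $\frac54\ge(1-u)^{-1}=\Phi(h+r)/\Phi(h)\ge2\Phi(r)$, whence $r\le0.32$. So (6.2) is at most $\lambda(1-u^2)+0.32u^2$.

*Let $h\ge0$.* The density of $Y$ decreases, so it is a mixture of uniform densities on intervals $(0,r')$ with $r'\le r$. Hence $EY\le r/2$ and $\chi:=E[Y(1-Y/r)]\ge EY/3$. Integration by parts gives $\gamma=E[(1-Y/r)(h+Y)]\ge h/2+\chi$. As $m_2\ge1$, we obtain
$$\rho\le4u^2\chi-u(1-u)\chi\le0 .$$

Next, (6.3) and $m_2\le\frac\pi2m_1^2$ give $p_0\le\lambda e^{-0.136h^2}$. Using also $m_2'\ge m_1\ge\lambda$, they give
$$p_1'\le\big(\tfrac34-\tfrac2\pi\big)(1+hm_1)-\tfrac14hm_1\le0.114-0.108h .$$
With $k=\min(h,\frac12)$, it follows that $p_0\le\lambda-k^2/10$ and $p_1\le\lambda+k/8$. Setting $x=(1-u)k$, we bound (6.2) by
$$\lambda(1-u^2)-x^2/10+ux/4\le\lambda(1-u^2)+0.16u^2 .$$

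Since $\lambda-0.32>0.47$, the lemma follows in both cases. ∎

**Lemma 5.** *For $t\ge1.95$, we have $P(Q(X)>2tX)\le p:=\lambda/(2t)$.*

*Proof.* Let $\mathcal E$ be the set of points $x$ in the interval of $X$ with $Q(x)>2tx$. Put $\psi(z)=E(\xi-z)_+$. We use the values $\psi(0.84)\le0.112$ and $\psi(1.9)\le0.0111$.

*The lower part.* Below the median, $Q$ decreases. So this part of $\mathcal E$ is an initial interval, of mass $u$ say. It cannot contain the $\frac15$-quantile, for Lemma 4 would then give $0.78\le2t/5<\lambda-0.47/25<0.78$. If $u>0$, its endpoint is therefore $r=T(-z_1)$, where $\Phi(-z_1)=u\le\frac15$ and $z_1\ge0.84$. As $Q(r)\ge2tr$, Lemma 4 gives
$$p-u\ge0.47u^2/(2t), \tag{6.4}$$
which also holds for $u=0$.

*The upper part.* We may assume that $\mathcal E$ has points above the median. Let $R=T(z)$, with $z\ge0$, be their infimum, and put $u'=\Phi(-z)$. Then $Q(R)\ge2tR$, and it suffices to show $u+u'\le p$.

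The hazard rate of $X$ increases, so beyond $R$ it is at least $(\log2)/R$. This gives $E(X-R)_+^2\le(2R/\log2)\,E(X-R)_+$. As $T$ is 1-Lipschitz, we obtain
$$E(X^2-R^2)_+\le5R\,\psi(z),\qquad E(R^2-X^2)_+\le2R\,(z+\psi(z)).$$
Hence $t\le z+3.5\,\psi(z)$. The right-hand side is convex in $z$, and it is less than $t$ at $z=0$ and at $z=t-0.05$. Therefore
$$z>t-0.05,\qquad u'\le\frac{\phi(t-0.05)}{t-0.05}\le0.17p . \tag{6.5}$$

*Both parts together.* Suppose that $u+u'>p$. Then $u>0.83p>0.33/t$. Since $x\Phi(-x)\le0.161$ for $x\ge0.975$, this implies $z_1<t/2$. Using $E(r^2-X^2)_+\le2r\psi(z_1)$ and $r\le R$, we find
$$\begin{aligned}2t(R+r)\le Q(r)+Q(R)&=R^2-r^2+2E(r^2-X^2)_++2E(X^2-R^2)_+\\&\le R^2-r^2+0.448\,r+0.111\,R\\&\le(R-r+0.28)(R+r).\end{aligned}$$
So $z+z_1\ge R-r\ge2t-0.28$, which gives $z\ge1.35t$.

The function $t^3\Phi(-1.35t)$ decreases for $t\ge1.95$ and starts below $0.032$. Thus $u'\le0.032\,t^{-3}\le0.022p$, and so $u>0.978p$. Now (6.4) gives $p-u>0.035\,t^{-3}>u'$, a contradiction. ∎

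*Proof of Theorem 3.* We may take $A=\operatorname{diag}(a_1,\dots,a_D)$ with $D\ge2$. By symmetry, we may condition $Z$ on the open positive orthant, and $f(x)=x^\top Ax-\operatorname{tr}A$ still has mean zero.

We use the following special case of Klartag (2017, Theorem 1.2). Suppose a polynomial $f$ has mean zero under the standard normal law conditioned on an open convex set. Then this law is a mixture of probability measures under each of which $f$ has mean zero. Each of them is a point mass, or is strongly log-concave in arc length on a possibly unbounded segment within the set.

It suffices to prove (4.1) for each such measure. At a point mass $f=0$, so the event does not occur. On a segment with unit direction $\theta$, the function $L(x)=\sum_k|a_k\theta_k|x_k$ is affine and nonnegative, and
$$|\partial_\theta f(x)|\le2L(x)\le2|Ax| .$$
So the event in (4.1) implies $|f|>2tL$.

If $L$ is not constant on the segment, choose the arc-length coordinate $x>0$ so that $L=cx$ with $c>0$. Then $|f(x)-f(x')|\le c|x^2-x'^2|$. As $f$ has mean zero, $|f(x)|\le cQ(x)$, and Lemma 5 gives the bound $p=1/(\sqrt{2\pi}\,t)$.

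If $L=0$ on the segment, then $f=0$ there. If $L$ is a positive constant, the event at $x=T(z)$ implies $t<E|X-x|\le|z|+2\psi(|z|)$. As in (6.5), this forces $|z|>t-0.05$, which has probability at most $0.34p$.

This proves (4.1). The constant is optimal because $t\beta(\alpha)\to1/\sqrt{2\pi}$. Finally, let $\operatorname{rank}C=1$. In the regular case, $\pi_\alpha=\alpha\le p$. In the degenerate case, $A_j=w_jA$ with $w\neq0$, and $c_\alpha(JJ^\top)=t^2|w|^2|AZ|^2$. So (3.1) is the probability in (4.1). ∎

### 6.4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The polynomials of degree at most two that vanish on the four points are spanned by $x_1^2-1$ and $x_2^2+x_1-2$. With probability tending to one, all four points are observed and the sample mean satisfies $\bar x_1\bar x_2\ne0$. The two gradients at $\bar x$ are then linearly independent. So no nonzero quadratic form in $x-\bar x$ is constant on the sample, and $\widehat\Gamma$ is invertible.

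Take $w=(1,0,-2\bar x_1)^\top$. On the sample, $(x_1-\bar x_1)^2-2\bar x_1(x_2-\bar x_2)^2$ equals a constant plus $4\bar x_1\bar x_2x_2$. Hence $w^\top\widehat\Gamma w=O_P(N^{-2})$. On the other hand,
$$(N-1)\,w^\top(\widehat v-v)=1-N\bar x_1^2-2\bar x_1\big(2-N\bar x_1-N\bar x_2^2\big)=1+N\bar x_1^2+o_P(1).$$
The first claim follows from $WTS\ge N(w^\top(\widehat v-v))^2/w^\top\widehat\Gamma w$. The parametric bootstrap version has Hotelling's $T^2_{3,N-1}$-distribution, so its quantiles stay bounded. ∎

*Proof of Corollary 1.* We always have $\widehat q=O_P(1)$. In the regular case and under fixed alternatives, $N^2|C\widehat v-\zeta|^2\to\infty$ in probability, so the additional condition holds with probability tending to one.

In the degenerate null case with all $A_j=0$, the tests never reject. Otherwise, $|y|^2$ is a nonconstant polynomial in $Z$. Its law has no atoms and a connected support, so $\widehat q$ is consistent for its quantile. By (6.1), the additional condition has limiting probability $\alpha$. ∎
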